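# The Cost of Certainty: Compute–Risk Trade-offs for Parallel Transaction Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

A parallel blockchain reserves objects for a transaction before it knows whether they will be used. Wadhwa, Yaish, Zhang and Nayak showed that a scheduler with one block's worth of compute cannot protect both users and itself from the cost of unused reservations, unless fees ignore object usage. We extend this impossibility to far larger budgets and make it quantitative.

Consider unit-time transactions on $n$ cores for $G$ steps. Assume that every pending transaction succeeds when run first, and that some block of $nG$ transactions carries no risk. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time scheduler can guarantee more than $(1+\varepsilon)n$ risk-free transactions, even when it is handed $n$ non-conflicting ones. This holds for transactions that only test linear conditions and add constants, on at most three shared objects. Under the Exponential Time Hypothesis, exceeding $(1+\varepsilon)jn$ takes time $2^{jn/\mathrm{polylog}(jn)}$ in the worst case.

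For schedulers that learn outcomes only by executing transactions, we prove an unconditional tight bound. With $N$ pending transactions, at most $d$ shared objects each, and fixed $n$, $d$ and $1\le j<G$, exceeding $jn$ takes $\Theta(N^K)$ executions in the worst case, where $K=\sum_{k=0}^{j}\min(n,d^k)$.

## 1 Introduction

Many high-throughput blockchains ask each transaction to declare the objects it may touch, and run transactions with compatible declarations side by side. A transaction may then use less than it declared. For example, a swap may read a price, find that it has moved, and stop. Either the user pays for the unused reservation, which is *user risk*, or the scheduler forgoes the fee, which is *scheduler risk*.

Wadhwa et al. [16] introduced these notions and observed that payments can shift risk but cannot change its total. Their main theorem says that a scheduler whose compute is bounded by the block limit $G$ cannot always make both risks vanish once it includes conflicting contingent transactions, except under constant fees. They also prove that predicting object usage is P-complete for Turing-complete code. As a trivial way out, they point to including only non-conflicting transactions.

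These results allow the unavoidable risk to be tiny. They also allow it to disappear with a somewhat larger budget or a simpler transaction language. Section 4.1 of [16] announces that exponential compute is needed, but the theorem there covers only the budget $G$. We therefore ask: *how many risk-free transactions does a given amount of compute buy?*

We study this question under two favorable assumptions. Every pending transaction succeeds when run first, and a full block with no risk exists. A block has $G$ layers of $n$ unit-time transactions, one for each core. Two barriers remain.

**Barrier 1: Running Time.** One layer of non-conflicting transactions gives $n$ risk-free transactions. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time scheduler can always improve on this by a factor of $1+\varepsilon$, although a factor of $G$ is available. A scheduler that fills the block anyway puts a $1-(1+\varepsilon)/G$ fraction of it at risk. Under the Exponential Time Hypothesis (ETH), the same holds for time $2^{n/\mathrm{polylog}\,n}$. The hard transactions have no loops: each tests at most two linear equations and then adds constants.

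**Barrier 2: Information.** Suppose instead that computation is free, but outcomes can be learned only by executing transactions. A transaction in layer $j+1$ can depend on $d$ transactions in the preceding layer, on $d^2$ in the layer before that, and so on. We show that a scheduler may have to search through the choices for all of them jointly. On one core the necessary budget is exponential in $j$. With $d\ge2$ it is doubly exponential in $j$, until $d^j$ reaches the number of cores.

**Contributions.** All bounds below are worst-case.

1. We prove that the conflict-free schedule is optimal up to $1+\varepsilon$ among polynomial-time schedulers, assuming $\mathrm P\ne\mathrm{NP}$. Under ETH, we determine the time needed to pass $(1+\varepsilon)j$ layers, up to a polylogarithmic factor in the exponent, when $G$ and $N$ are polynomial in $jn$ (Theorem 1).
2. We find the exact exponent of the number of executions needed to pass $j$ layers, with no complexity assumption (Theorem 2). Its smallest case recovers the impossibility of [16] for schedulers that learn by executing, with any fixed budget in place of $G$ (Corollary 1).
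3. We extend that lower bound to schedulers that read all code, in the random oracle model (Proposition 1).
4. We translate both barriers into lower bounds on user risk, scheduler risk and lost fees (Corollary 2).

**Outline.** Section 2 reviews related work and Section 3 fixes the model. Sections 4 and 5 establish the two barriers. Section 6 applies them to risk division, and Section 7 discusses their limits.

## 2 Related Work

**Fees for Parallel Execution.** Acilan et al. [1] proposed gas mechanisms that account for the objects a transaction locks. Wadhwa et al. [16] added contingency, and theirs is the work closest to ours. We take from them the fee notions, the two risks, the identity behind Lemma 1, and the division rules of Section 6.

**Uncertain Execution.** Amores-Sesar et al. [3] prove impossibility results for proposers that build blocks from a stale state, and set computational questions aside. Our scheduler knows the initial state exactly. Yaish et al. [17] and Tang et al. [15] attack block builders with transactions whose behavior depends on the execution context. Our bounds apply to every scheduler within a given budget.

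**Scheduling and Complexity.** Scheduling under declared conflicts is NP-hard even when all outcomes are fixed [9, 12]. That source of hardness is absent from our instances, in which filling the block is easy. Li et al. [13] prove NP-hardness of a miner's exact profit maximization under a sequencing rule with trading fees.

For general transaction code, hardness within a polynomial factor already follows from longest directed path [5], by letting each transaction move a token to its own vertex. That argument does not locate a threshold. Theorem 1 shows that the trivial schedule itself cannot be beaten, in the spirit of Håstad's results on random assignments [7].

**Techniques.** We use the label cover theorem of Bafna, Minzer and Vyas [4] and the expanders of Alon [2]. Amplifying a gap with expanders is a standard idea; see, for example, Dinur [6]. Hiding one solution among many decoys is the classical method for oracle lower bounds, as in Hausmann and Korte [8]. The wiring in Section 5 is the generalized de Bruijn digraph of Imase and Itoh [10]. Proposition 1 uses the point-function obfuscation of Lynn, Prabhakaran and Sahai [14].

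## 3 Model

**Transactions.** An input has an initial state $s$ and $N$ pending transactions. Each transaction takes one unit of compute and declares a read set and a write set. It is deterministic, depends only on its declared objects, and modifies only its write set. Two transactions *conflict* if the write set of one meets a declared set of the other.

An object is *shared* if at least two pending transactions declare it, and *private* otherwise. An input has *width* $d$ if every transaction declares at most $d$ shared objects.

A transaction *executes in full* if it makes all the accesses it declared. Otherwise it *under-executes*. It is *viable* if it executes in full on $s$.

**Schedules.** There are $n$ cores and a time limit $G$. A *layer* is a set of at most $n$ pairwise non-conflicting transactions. A *schedule* $\mathcal S$ is a list of at most $G$ disjoint layers, executed in order from $s$. The order within a layer does not matter.

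We write $|\mathcal S|$ for the number of transactions in $\mathcal S$, and $\mathrm{full}(\mathcal S)$ for the number that execute in full. We use the same notation for any sequence of distinct pending transactions. A schedule is *perfect* if $\mathrm{full}(\mathcal S)=nG$.

**Fees and Risk.** As in [16], a scheduled transaction has three fees. The attainable fee $f_{\rm att}$ prices everything it declared. The user-ideal fee $f_{\rm ui}$ prices what it used. The amount it pays is $f_{\rm act}$. The two risks of a schedule are

$$
\mathrm{UR}(\mathcal S)=\sum_{tx\in\mathcal S}(f_{\rm act}-f_{\rm ui}),\qquad
\mathrm{SR}(\mathcal S)=\sum_{tx\in\mathcal S}(f_{\rm att}-f_{\rm act}).
$$

A full execution has $f_{\rm att}=f_{\rm ui}$, so charging this amount makes it *risk-free*. A fee rule has *gap* $\Delta>0$ if $f_{\rm att}-f_{\rm ui}\ge\Delta$ for every under-execution. This is the quantitative way to exclude constant fees. We impose no other condition. In particular, fees may depend on the whole schedule, and payments may be set after execution.

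**Lemma 1 (Counting Risk).** *Under a fee rule with gap $\Delta$, for any payments,*

$$
\mathrm{UR}(\mathcal S)+\mathrm{SR}(\mathcal S)\ge\Delta\,\bigl(|\mathcal S|-\mathrm{full}(\mathcal S)\bigr).
$$

*Proof.* The paid fees cancel, as in [16, Lemma 1], leaving $\sum(f_{\rm att}-f_{\rm ui})$. A full execution contributes $0$ and an under-execution contributes at least $\Delta$. ∎

**Example 1 (Running Example: Three Trades).** A pool holds a price offset $p=0$. Bob and Dana each submit a purchase: if $p\le0$, add $1$ to $p$ and update the sender's balance. Carol submits a sale: if $p\ge0$, subtract $1$ from $p$ and update her balance.

All three trades are viable, but a conflict-free schedule contains only one. In the order Bob, Dana, Carol, Dana never touches her balance, and someone bears risk. The order Bob, Carol, Dana is risk-free. For a given fee rule, only the choice of schedule can reduce total risk.

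### 3.1 Scheduler Model

An adversary chooses the input, knowing the scheduler's algorithm but not its random coins. We consider two kinds of scheduler.

A *white-box* scheduler receives $s$ and the code of every transaction. Its cost is its running time.

A *black-box* scheduler receives $s$ and the declared sets. It may execute any transaction on any state of its choice, reachable or not, and observe the objects used and the resulting state. Its cost is the number $q$ of executions, and all other computation is free. This formalizes the premise of the proof of [16, Theorem 1], that usage is learned by executing. The budget in that theorem is $q=G$, or $q=nG$ if all cores are counted.

## 4 The Running-Time Barrier

### 4.1 Linear Transactions

The trades in Example 1 check a price and then move fixed amounts. Our first result needs nothing more.

**Definition 1 (Linear Transaction).** A transaction on integer-valued objects is *linear* if it tests at most two linear equations or inequalities on its read set. If all tests hold, it adds a fixed integer to each object in its write set. Otherwise it writes nothing.

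We use the following form of [4, Theorem 1.2]. Here $|\varphi|\ge2$ is the number of clauses of a 3-CNF formula $\varphi$, and logarithms are binary.

**Fact 1 (Bafna, Minzer and Vyas).** *For every $\delta>0$ there are constants $\sigma,C_0$ and a polynomial-time reduction with the following properties. It maps $\varphi$ to a set $V$ of variables and a nonempty set $E$ of constraints, with $|V|+|E|=O(|\varphi|\log^{C_0}|\varphi|)$. Each constraint $e$ has two endpoints $u_e,v_e\in V$ and a set $A_e\subseteq\{1,\dots,\sigma\}^2$ of allowed label pairs. If $\varphi$ is satisfiable, some labeling of $V$ satisfies all constraints. Otherwise every labeling satisfies at most $\delta|E|$ of them.*

We also need permutations that spread out small sets.

**Lemma 2 (Spreading Permutations).** *For every sufficiently large $m$, one can construct in polynomial time permutations $\rho_0,\dots,\rho_{15}$ of an $m$-element set such that $\bigl|\bigcup_k\rho_k(B)\bigr|\ge2|B|$ whenever $|B|\le m/4$.*

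*Proof.* For every fixed $\eta>0$ and all large $m$, Alon [2] constructs in polynomial time a $16$-regular graph on $m$ vertices whose nontrivial eigenvalues have absolute value at most $2\sqrt{15}+\eta$. Choose $\eta$ so that this is at most $8$. By König's theorem, the adjacency matrix is a sum of $16$ permutation matrices. These define the $\rho_k$, and $\Gamma=\bigcup_k\rho_k(B)$ is the neighborhood of $B$.

Let $P$ be the adjacency matrix divided by $16$. The vector $P\mathbf 1_B$ is supported on $\Gamma$, its entries sum to $|B|$, and

$$
\|P\mathbf 1_B\|_2^2\le |B|^2/m+|B|/4\le|B|/2 .
$$

Cauchy–Schwarz gives $|B|^2\le|\Gamma|\cdot|B|/2$. ∎

### 4.2 The Construction

We build $m$ *lanes* with $L$ levels each. Every lane offers one full execution for free. A second one requires satisfying a constraint, so few lanes obtain it when $\varphi$ is unsatisfiable. Later levels tie lanes together through Lemma 2, which makes a small set of survivors shrink geometrically. This last step is what makes the bound independent of $L$.

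**Lanes.** Fix $\varepsilon\in(0,1)$ and apply Fact 1 with $\delta=\varepsilon/100$. Let $L\ge2$ and $m\ge C|\varphi|\log^{C}|\varphi|$. The constant $C=C(\varepsilon)$ is chosen so that $|V|\le\delta m$, $|V|+|E|\le m$, and Lemma 2 applies.

Give each variable one lane. Assign the other $m-|V|$ lanes to the constraints as evenly as possible, so that each constraint has $r$ or $r+1$ lanes for some $r\ge1$. A constraint lane $i$ inherits the endpoints $u_i,v_i$ and the allowed set $A_i$ of its constraint. For a variable lane $i\in V$, put $u_i=v_i=i$ and $A_i=\{(a,a):1\le a\le\sigma\}$.

**Objects.** Each lane $i$ has objects $x_i$ and $y_i$, and each variable $v$ has an object $z_v$. All objects start at $0$. Put $M=\sigma L^2$, and read the index of $\rho_\ell$ modulo $16$.

**Transactions.** Table 1 lists the transactions of lane $i$. When its tests pass, each also adds $1$ to a private balance. Thus it executes in full exactly when its tests pass.

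*Table 1: The transactions of lane $i$.*

| Level | Number of transactions | Tests | Additions |
|---|---|---|---|
| $1$ | one per label $a$ on a variable lane; otherwise one | $x_i=0$ and $y_i=0$ | $M+1$ to $x_i$; $M-2$ to $y_i$; on a variable lane, $a$ to $z_i$ |
| $2$ | one per $(a,b)\in A_i$ | $(M+1)z_{u_i}=ax_i$ and $(M+1)z_{v_i}=bx_i$ | $1$ to $x_i$ |
| $3\le\ell\le L$ | one | $(M-\ell+1)x_i=(M+\ell-1)y_{\rho_\ell(i)}$ | $1$ to $x_i$; $-1$ to $y_{\rho_\ell(i)}$ |

There are at most $\sigma^2mL$ transactions. They are linear, and the input has width $3$. All are viable, because the tests are homogeneous and the initial state is zero. Taking one level-1 transaction per lane gives $m$ pairwise non-conflicting transactions.

The coefficients ensure that a transaction can pass only on an untouched lane or at its intended level.

**Lemma 3 (Rigidity).** *In any sequence executed from the initial state, a full execution of a level-$\ell$ transaction of lane $i$ is of one of two kinds.*

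- ***Initial:*** *it finds $x_i=0$.*
- ***Advancing:*** *$\ell\ge2$ and it finds $x_i=M+\ell-1$. If $\ell=2$, it also finds $(z_{u_i},z_{v_i})\in A_i$. If $\ell\ge3$, it also finds $y_{\rho_\ell(i)}=M-\ell+1$.*

*Moreover, an initial execution at level $\ell\ge3$ finds $y_{\rho_\ell(i)}=0$.*

*Proof.* We prove the claim by induction along the sequence, together with the invariant

$$
x_i\in\{0,1\}\cup\{M+1,\dots,M+L\},\qquad y_i\in\{0,-1\}\cup\{M-L,\dots,M-2\}.
$$

Note that $M-L\ge2$. A full execution at level $1$ is initial by its tests.

At level $2$, suppose that $(M+1)z=ax$ with $x\ne0$, where $z$ is an integer. The value $x=1$ is impossible, since $1\le a\le\sigma<M+1$. So $x=M+t$ with $1\le t\le L$, and

$$
(M+1)(z-a)=a(t-1).
$$

The right side lies in $[0,M)$, so both sides vanish. Hence $t=1$ and $z=a$. The second test then gives $z_{v_i}=b$.

At level $\ell\ge3$, put $k=\ell-1$ and suppose that $(M-k)x=(M+k)y$. If $x=0$, then $y=0$. Otherwise $x>y>0$, so the invariant gives $y=M-t'$ and $x=M+t$ with $1\le t,t'\le L$. Expanding the test yields

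$$
M(t+t'-2k)=k(t-t').
$$

The right side has absolute value less than $L^2\le M$. Both sides therefore vanish, and $t=t'=k$.

In each case the additions in Table 1 preserve the invariant. Under-executions change nothing. ∎

**Lemma 4 (Gap).** *If $\varphi$ is satisfiable, there are $L$ disjoint sets, each of $m$ pairwise non-conflicting transactions, that all execute in full when run in order. If $\varphi$ is unsatisfiable, every sequence $\mathcal S$ has $\mathrm{full}(\mathcal S)\le(1+\varepsilon)m$.*

*Proof.* Suppose that $\varphi$ is satisfiable, and fix a labeling that satisfies all constraints. The $\ell$-th set takes one level-$\ell$ transaction from each lane, choosing at levels $1$ and $2$ the one that agrees with the labeling. Within a set, the only objects declared by two transactions are the $z_v$ at level $2$, and these are only read. After the first set, $x_i=M+1$, $y_i=M-2$, and $z$ equals the labeling. By induction, all tests pass, and $x_i=M+\ell$ and $y_i=M-\ell$ after the $\ell$-th set for every $\ell\ge2$.

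Now suppose that $\varphi$ is unsatisfiable, and fix $\mathcal S$. Every full execution in lane $i$ increases $x_i$, and nothing decreases it. Hence there are at most $m$ initial executions.

For $2\le\ell\le L$, let $X_\ell$ be the set of lanes whose $x_i$ ever equals $M+\ell$. Let $Y_\ell$ be the set of lanes whose $y_i$ ever equals $M-\ell$. By Lemma 3, there are exactly $|X_\ell|$ advancing executions at level $\ell$, and for $\ell\ge3$,

$$
X_\ell\subseteq X_{\ell-1},\qquad Y_\ell\subseteq Y_{\ell-1},\qquad Y_\ell=\rho_\ell(X_\ell).\tag{1}
$$

*Few lanes reach level 2.* Each $z_v$ is written at most once, since writing it requires $x_v=0$ and makes $x_v$ positive. Label each variable by the final value of $z_v$, and arbitrarily if that value is $0$. By Lemma 3, this labeling satisfies the constraint of every constraint lane in $X_2$. At most $\delta|E|$ constraints are satisfied, and they own at most $(r+1)\delta|E|\le2\delta r|E|\le2\delta m$ lanes. Adding the variable lanes,

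$$
|X_2|\le3\delta m\le m/4 .
$$

*The survivors die out.* Let $3\le\ell\le L-16$. For each $k\in\{\ell+1,\dots,\ell+16\}$, relation (1) gives

$$
\rho_k(X_{\ell+16})\subseteq\rho_k(X_k)=Y_k\subseteq Y_\ell .
$$

These indices cover all $16$ permutations, so Lemma 2 gives $2|X_{\ell+16}|\le|Y_\ell|=|X_\ell|$. Summing one geometric series for each residue modulo $16$, we get $\sum_{\ell\ge3}|X_\ell|\le32|X_2|$. Therefore

$$
\mathrm{full}(\mathcal S)\le m+33|X_2|\le(1+99\delta)m\le(1+\varepsilon)m.\qquad∎
$$

### 4.3 The Impossibility

**Definition 2 (Benign Input).** An input is *benign* if it has width $3$, its transactions are viable and linear, it admits a perfect schedule, and it comes with a list of $n$ pairwise non-conflicting transactions.

**Theorem 1 (Time–Risk Trade-off).** *For every $\varepsilon\in(0,1)$ there is a constant $c$ such that the following holds. Let $n,j,G$ be positive integer functions of a size parameter $\nu$, computable in time $\mathrm{poly}(\nu)$, with $m:=jn=\Theta(\nu)$ and $2j\le G\le\mathrm{poly}(\nu)$. Consider a deterministic white-box scheduler, and assume that either*

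1. *$\mathrm P\ne\mathrm{NP}$ and the scheduler runs in polynomial time, or*
2. *ETH holds and the scheduler runs in time $2^{m/\log^cm}$ times a polynomial in the input length.*

*Then for infinitely many $\nu$ there is a benign input, with $O(nG)$ transactions and $O(\log\nu)$-bit coefficients, on which its schedule has $\mathrm{full}(\mathcal S)\le(1+\varepsilon)jn$. On that input, under every fee rule with gap $\Delta$ and for any payments,*

$$
\mathrm{UR}(\mathcal S)+\mathrm{SR}(\mathcal S)\ge\Delta\,\bigl(|\mathcal S|-(1+\varepsilon)jn\bigr).
$$

The case $j=1$ says that the conflict-free schedule cannot be beaten. The theorem also covers a fixed number of cores, with $j$ growing.

*Proof.* Suppose that the scheduler exceeds $(1+\varepsilon)m$ on all such inputs with $\nu\ge\nu_0$. We use it to decide 3-SAT.

Given $\varphi$, take the least $\nu\ge\nu_0$ with $m\ge C|\varphi|\log^C|\varphi|$. Since $m=\Theta(\nu)$, we have $m=O(|\varphi|\log^C|\varphi|)$. Build the input of Section 4.2 with $L=\lceil G/j\rceil$, and list $n$ level-1 transactions from distinct lanes. The input has at most $\sigma^2mL\le2\sigma^2nG$ transactions, and its coefficients have $O(\log\nu)$ bits.

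Run the scheduler up to its time bound. Accept if it returns a schedule in which more than $(1+\varepsilon)m$ transactions execute in full. This can be checked in polynomial time.

If $\varphi$ is satisfiable, cut each of the $L$ sets in Lemma 4 into $j$ layers and keep the first $G$ layers. This schedule is perfect, so the input is benign and we accept. If $\varphi$ is unsatisfiable, Lemma 4 shows that we reject.

In the first case this algorithm runs in polynomial time, contradicting $\mathrm P\ne\mathrm{NP}$. In the second case, take $c=C+1$. The running time is then $2^{O(|\varphi|/\log|\varphi|)}$. By the sparsification lemma [11], ETH rules out time $2^{o(|\varphi|)}$. The risk bound follows from Lemma 1. ∎

**Remark 1 (Tightness).** The listed transactions are viable and do not conflict, so they form a risk-free layer. For $j=1$, the threshold $(1+\varepsilon)n$ therefore cannot be lowered below $n$.

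Trying all schedules with $2j$ complete layers finds $2jn$ risk-free transactions on any benign input. There are at most $N^{2m}$ such schedules, which is $2^{O(m\log m)}$ when $N\le\mathrm{poly}(m)$. So the exponent in the second case is optimal up to a polylogarithmic factor.

Some complexity assumption is necessary: if $\mathrm P=\mathrm{NP}$, a perfect schedule for a benign input can be found in polynomial time.

**Remark 2 (Randomization).** The algorithm in the proof never accepts an unsatisfiable formula, and it can be repeated $m$ times. Thus Theorem 1 holds for randomized schedulers with probability at least $1-1/m$, assuming $\mathrm{NP}\ne\mathrm{RP}$ or randomized ETH, respectively.

**Remark 3 (Expressiveness).** On a given state, two linear tests decide which objects a linear transaction uses. The trade-off therefore survives in a language where the prediction problem shown to be P-complete in [16] is trivial.

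## 5 The Information Barrier

We now drop complexity assumptions and count the executions of a black-box scheduler. For $n,d,j\ge1$, define

$$
K=K(n,d,j)=\sum_{k=0}^{j}\min(n,d^k).
$$

### 5.1 How Far an Outcome Reaches Back

Fix a schedule. For each shared object that a transaction declares, its *parent* on that object is the last earlier transaction with the object in its write set, if there is one. The *cone* of a transaction consists of itself, its parents, their parents, and so on. Cones can be computed from the declared sets alone.

**Lemma 5 (Cones).** *Consider an input of width $d$ and a schedule with at most $j+1$ layers. Every cone has at most $K$ members. If a cone is executed alone from $s$, in schedule order, each member behaves as it does in the whole schedule.*

*Proof.* A transaction has at most $d$ parents. It conflicts with each of them, so they lie in strictly earlier layers.

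Let $k^*$ be the largest $k\le j$ with $d^k\le n$, and consider the cone of $tx$. A member lying at most $k^*$ layers before $tx$ is reached in at most $k^*$ parent steps. There are at most $\sum_{k\le k^*}d^k$ such members. The others occupy at most $j-k^*$ layers, each of size at most $n$. The two bounds add up to $K$.

For the second claim, use induction in schedule order. In both executions, a member finds in each declared object the value left there by its parent on that object, or the initial value if it has no such parent. The parent belongs to the cone. By induction it saw the same values in all its declared objects, so it left the same value. ∎

### 5.2 Hiding a Perfect Schedule

We next build an input on which passing layer $j$ requires guessing an entire cone. Let $R\ge1$ be an integer and write $[R]=\{1,\dots,R\}$.

**Positions.** A *position* is a pair $(\ell,i)$ with $1\le\ell\le j+1$ and $0\le i<n$. For $\ell\le j$ and $0\le r<d$, draw a wire from $(\ell,(di+r)\bmod n)$ to $(\ell+1,i)$. The numbers $di+r$ run through $0,\dots,dn-1$. Hence every position below the top level has exactly $d$ outgoing wires.

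Let $\mathcal C(\ell,i)$ be the set of positions from which $(\ell,i)$ can be reached along wires, including itself. By induction on $k$, the members of $\mathcal C(j+1,i)$ at level $j+1-k$ have indices $(d^ki+r)\bmod n$ with $0\le r<d^k$. There are $\min(n,d^k)$ of these, so

$$
|\mathcal C(j+1,i)|=K.\tag{2}
$$

**Objects.** Split $dn$ objects into sets $O(1,i)$ of size $d$. Send the objects of $O(\ell,i)$ along its outgoing wires, one per wire, and let $O(\ell+1,i)$ consist of those arriving at $(\ell+1,i)$. At each level, the sets $O(\ell,i)$ partition the objects.

An object can hold one of the symbols FRESH, SPENT and OPEN. For $1\le\ell\le j$, an object of $O(\ell,i)$ can also hold a *level-$\ell$ record*, consisting of the number $\ell$ and a map $\mathcal C(\ell,i)\to[R]$. All objects start as FRESH, which counts as an empty record of level $0$.

**Transactions.** Draw a secret map $a^*$ from positions to $[R]$, uniformly at random. For each position $(\ell,i)$ and each $a\in[R]$ there is a transaction $tx(\ell,i,a)$, so $N=n(j+1)R$. It reads $O(\ell,i)$, and a full execution writes all of $O(\ell,i)$ and a private balance. It behaves as follows.

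1. If all objects of $O(\ell,i)$ are OPEN, it executes in full and writes OPEN again.
2. If all hold records of level $\ell-1$, it forms a map $h:\mathcal C(\ell,i)\to[R]$. It sets $h(\ell,i)=a$ and copies every other entry from the first record, in a fixed order, that covers that position.
   - If $\ell\le j$, it executes in full and writes $h$ as a level-$\ell$ record.
   - If $\ell=j+1$, it performs the *gate test*, which asks whether $h$ equals the restriction of $a^*$ to $\mathcal C(j+1,i)$. If so, it executes in full and writes OPEN.
3. If $\ell\ge2$ and all are FRESH, it executes in full and writes SPENT.

In every other case, including a failed gate test, it writes nothing and under-executes. The input has width $d$. Rule 2 makes the level-1 transactions viable, and Rule 3 does so for the rest.

**Lemma 6 (Hidden Schedule).** *For every $a^*$, the $N$ transactions can be arranged in $(j+1)R$ layers of size $n$ so that all execute in full. If a black-box scheduler makes at most $q$ executions and outputs any sequence $\mathcal S$ of distinct transactions, then*

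$$
\Pr[\mathrm{full}(\mathcal S)>jn]\le(q+N)\,R^{-K}.
$$

*Proof.* For $\ell\le j+1$, let layer $\ell$ consist of the transactions $tx(\ell,i,a^*(\ell,i))$. Every record written agrees with $a^*$. Hence all gate tests pass and all objects become OPEN. The remaining transactions of each level form $R-1$ layers, each with one transaction per position. They execute in full by Rule 1.

Next, suppose that no gate test passes while a sequence is executed from the initial state. Then no object becomes OPEN. Each object is written at most $j$ times, since it either climbs through levels $1,\dots,j$ or moves once from FRESH to SPENT. Every full execution writes $d$ of the $dn$ objects, so there are at most $jn$ full executions.

It remains to bound the probability that a gate test passes. Fix the scheduler's coins. Consider the *null run*, in which we run the scheduler and then execute its output, while forcing every gate test to fail. The secret enters the input only through gate tests, so the null run does not depend on $a^*$. It performs a fixed list of at most $q+N$ gate tests. By (2), each would truly pass with probability $R^{-K}$. If none would, the real run coincides with the null run and no gate test passes. A union bound, averaged over the coins, completes the proof. ∎

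### 5.3 The Exact Exponent

**Theorem 2 (Execution–Risk Trade-off).** *Let $n,d\ge1$ and $1\le j<G$. Let $N=n(j+1)R$ for an integer $R$, with $N\ge nG$.*

1. *There is a distribution over inputs of width $d$, each with $N$ viable transactions and a perfect schedule, with the following property. Every black-box scheduler with budget $q$ has $\mathrm{full}(\mathcal S)\le jn$, except with probability at most*
$$
(q+N)\left(\frac{n(j+1)}{N}\right)^{K}.
$$
*Outside that event, $\mathrm{UR}(\mathcal S)+\mathrm{SR}(\mathcal S)\ge\Delta(|\mathcal S|-jn)$ under every fee rule with gap $\Delta$ and for any payments.*
2. *A deterministic black-box scheduler with budget $2N^K$ finds a risk-free schedule of $(j+1)n$ transactions on every input of width $d$ that has $N$ transactions and a perfect schedule.*

*In particular, for fixed $n,d,j,G$, the budget needed to exceed $jn$ risk-free transactions with probability at least $1/2$ on all such inputs is $\Theta(N^K)$.*

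*Proof.* For the first part, use the distribution of Section 5.2. Since $(j+1)R\ge G$, the first $G$ layers in Lemma 6 form a perfect schedule. The probability bound is that of Lemma 6, and the risk bound follows from Lemma 1.

For the second part, execute from $s$ every sequence of at most $K$ distinct transactions, saving the state after each prefix. This takes at most $\sum_{k=1}^KN^k\le2N^K$ executions. By Lemma 5, the results determine the outcome of every transaction in every schedule with $j+1$ layers. Return such a schedule with $(j+1)n$ full executions. One exists, namely the first $j+1$ layers of a perfect schedule.

Finally, success with probability $1/2$ requires $q\ge R^K/2-N$. This is $\Omega(N^K)$, because $K\ge2$. ∎

*Table 2: The exponent $K$ of the budget needed to pass $j$ layers.*

| Cores and width | $j=1$ | $j=2$ | $j=3$ | $j=4$ |
|---|---|---|---|---|
| $n=1$, any $d$ | 2 | 3 | 4 | 5 |
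| $n=16$, $d=2$ | 3 | 7 | 15 | 31 |
| $n=16$, $d=4$ | 5 | 21 | 37 | 53 |
| $n=64$, $d=4$ | 5 | 21 | 85 | 149 |

**Example 2 (One Block of Pending Transactions).** Take $n=16$, $d=4$, $j=2$, $G=300$ and $R=100$. The $4800$ pending transactions fill exactly one block, and in the right order all are risk-free. Here $R^K=10^{42}$. A black-box scheduler with $10^{30}$ executions obtains more than $32$ risk-free transactions with probability below $2\cdot10^{-12}$.

The smallest case of the construction gives the impossibility of [16] at any budget.

**Corollary 1 (Two Conflicting Transactions).** *Fix a budget $q$, a limit $G\ge2$, any number of cores, and $\eta>0$. There is a distribution over inputs of viable, pairwise conflicting transactions, each admitting a risk-free schedule of $G$ transactions, on which every black-box scheduler with budget $q$ has $\mathrm{full}(\mathcal S)\le1$ with probability at least $1-\eta$. In that event, under a fee rule with positive gap, no payments make both risks zero if $|\mathcal S|\ge2$.*

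*Proof.* Use Section 5.2 with parameters $n=d=j=1$, so that $K=2$ and all $2R$ transactions write the same object. Lemma 6 applies to arbitrary output sequences, so the scheduler's number of cores is irrelevant. Choose $R\ge G/2$ with $(q+2R)/R^2\le\eta$, and apply Lemma 1. ∎

### 5.4 Public Code

On a blockchain, the scheduler can read the code of each transaction. A hash function keeps the secret hidden even then. Let $H$ be a random oracle with $\lambda$-bit outputs. Publish the constants $c_i=H(i,a^*|_{\mathcal C(j+1,i)})$, and replace each gate test by the test $H(i,h)=c_i$. Viability and the perfect schedule are unaffected.

**Proposition 1 (Public Code).** *On these inputs, a scheduler that sees all code, computes without limit, and calls $H$ at most $q$ times has*

$$
\Pr[\mathrm{full}(\mathcal S)>jn]\le(q+N)\bigl(R^{-K}+2^{-\lambda}\bigr).
$$

*Proof.* Draw $a^*$, the strings $c_i$, and an oracle $H_0$ independently and uniformly. Obtain $H$ from $H_0$ by resetting its value at $(i,a^*|_{\mathcal C(j+1,i)})$ to $c_i$, for each $i$. These $n$ points are distinct, so $(a^*,c,H)$ has the correct distribution.

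Run the scheduler and then execute its output, using $H_0$ for both. This makes at most $q+N$ calls, all independent of $a^*$. By (2), each call hits a reset point with probability at most $R^{-K}$. The first call on an argument $(i,h)$ returns $c_i$ with probability $2^{-\lambda}$. If neither event ever occurs, the run with $H$ is identical and no gate test passes. The count in the proof of Lemma 6 then gives $\mathrm{full}(\mathcal S)\le jn$. ∎

## 6 Consequences for Risk Division

Wadhwa et al. [16] divide risk by charging $f_{\rm act}=\alpha f_{\rm att}+(1-\alpha)f_{\rm ui}$ with $\alpha\in[0,1]$. Their user-friendly, Even-Steven and scheduler-friendly rules are the cases $\alpha=0,\tfrac12,1$. Our theorems bound the amount that these rules must divide. They also show that leaving slots empty turns risk into lost fees.

**Corollary 2 (Who Pays).** *Let $\mathcal S$ be a schedule with $\mathrm{full}(\mathcal S)\le b$. For example, $b=(1+\varepsilon)jn$ in Theorem 1, and $b=jn$ in Theorem 2.*

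1. *If the fee rule has gap $\Delta$ and $|\mathcal S|=nG$, then the division with parameter $\alpha$ has*
$$
\mathrm{UR}(\mathcal S)\ge\alpha\Delta(nG-b),\qquad \mathrm{SR}(\mathcal S)\ge(1-\alpha)\Delta(nG-b).
$$
2. *Suppose that $f_{\rm ui}=F$ for every full execution and $f_{\rm ui}\le F-\Delta$ otherwise, where $0<\Delta\le F$. A perfect schedule then collects $nGF$ without risk. For any size of $\mathcal S$ and any payments,*
$$
\mathrm{UR}(\mathcal S)+\Bigl(nGF-\sum_{tx\in\mathcal S}f_{\rm act}\Bigr)\ge\Delta(nG-b).
$$

*Proof.* In the first part, the two risks are the fractions $\alpha$ and $1-\alpha$ of their sum, which Lemma 1 bounds. In the second, the left side equals $nGF-\sum f_{\rm ui}$. Each of the $nG$ slots contributes $0$ if it holds a full execution, at least $\Delta$ if it holds an under-execution, and $F\ge\Delta$ if it is empty. ∎

**Example 3 (Running Example: Dropping a Trade).** A scheduler that pre-executes Bob, Dana, Carol can remove Dana and publish a risk-free block. It then collects two fees, whereas the order Bob, Carol, Dana collects three. Corollary 2 counts this loss. On the inputs of Theorem 1 with $j=1$, dropping under-executions leaves at most a $(1+\varepsilon)/G$ fraction of the block.

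## 7 Conclusion and Discussions

The trade-off between user risk and scheduler risk persists far beyond one block's worth of compute. Unless $\mathrm P=\mathrm{NP}$, a polynomial-time scheduler cannot guarantee a constant-factor improvement on a single conflict-free layer, even for linear transactions. For black-box schedulers, passing $j$ layers costs $\Theta(N^K)$ executions when the other parameters are fixed, and parallelism can make $K$ exponentially larger than it is on one core.

**On Worst-Case Inputs.** Our inputs are adversarial, and we make no claim about typical traffic. The tests in Table 1 are exact equations. Restricted markets, such as swaps with generous slippage limits, may admit much better schedulers.

**On Width Two.** Theorem 1 uses three shared objects per transaction. We do not know whether the threshold $(1+\varepsilon)n$ holds with two.

**On the Cost of an Execution.** The transactions of Section 5.2 handle $O(d)$ strings of $O(K\log N)$ bits, and we count this as one unit of compute. That length is logarithmic in the budget $N^K$. In Example 2, the $21$ labels of a gate test fit in one 256-bit word.

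**On Information and Time.** The scheduler in Theorem 2 is economical only in executions. At width $3$, it learns the outcome of every two-layer schedule from $2N^4$ executions. By Theorem 1, finding a good one still takes time $2^{n/\mathrm{polylog}\,n}$ under ETH. Access to transaction outcomes therefore does not by itself remove the risk.

## Ethical Considerations

This work is mathematical. It uses no user data and involves no experiments on deployed systems. The constructions establish limits on worst-case guarantees and do not target any implementation.
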